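# When Minibatch Noise Equals Sampling Noise in the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent with Bernoulli minibatches and a constant learning rate keeps fluctuating around the least squares estimator. We ask whether these fluctuations can reproduce the sampling error of that estimator when the number of features $d$ is comparable to the sample size $n$. For errors of equal variance, they can. On whitened features with learning rate $2$, the limiting second moment of the fluctuations equals the covariance of least squares exactly, for every design with leverages below one and every inclusion probability. Given the data, the stationary law of a linear contrast approximates its sampling law with expected Wasserstein error $O(\nu^{-1/2})$, where $\nu$ is the Bell–McCaffrey degrees of freedom. The constant does not depend on the design, the dimension or the batch size. For Gaussian errors, we prove a matching lower bound for every such design. For Gaussian designs the rate is $(n-d)^{-1/2}$, so the iterates give valid confidence intervals even when $d/n\to1$, where the ordinary bootstrap fails.

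*Keywords:* Gradient Descent, Random Minibatch Sampling, Linear Regression, Leverage, Bootstrap, Stein's Method

## 1 Introduction

The output of a stochastic gradient method misses the true parameter for two reasons: the data are noisy, and the minibatches are random. A confidence interval has to describe the first error, which cannot be observed. The second can be observed as often as one likes, by letting the algorithm run. If the two had the same law, error bars would be a by-product of training.

Mash'al [14] studies linear regression in which each observation enters each minibatch independently with probability $p$. There, the second moment of the deviation from least squares is shown to converge to the fixed point of an affine operator $S$. This limit is read as a loss of efficiency that may be large in high dimension.

The operator $S$ contains two diagonal terms. One comes from the least squares residuals, whose variances fall short of the error variance by the leverages. The other comes from the fluctuations of the iterate. Our starting point is that these terms add up to the identity matrix when $S$ is evaluated at the covariance of least squares. The algorithm can therefore put back exactly the variance that overfitting removes. We follow this cancellation from second moments to distributions.

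### 1.1 Outline

Section 2 describes the model and the two errors. Section 3 compares their second moments. Section 4 compares their laws and contains the main results, Theorems 4.5 and 4.6. Section 5 works out examples and extensions, and Section 6 states what remains open.

### 1.2 Research questions

Our main question is: "Can minibatch noise reproduce sampling noise when the dimension is not small?" We divide it into three parts.

The first is: "When do the two errors have the same second moment?" By Theorem 3.2, this happens exactly when the learning rate times the Gram matrix equals $2I$, whatever the value of $p$.

The second is: "Does the agreement extend to distributions, for the one dataset at hand?" Theorem 4.5 shows that it does for linear contrasts, with an error of order $\nu^{-1/2}$.

The third is: "Is this the true order of the error?" Theorem 4.6 shows that it is, for Gaussian errors, design by design and contrast by contrast.

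### 1.3 Literature review

The operator approach of [14] comes from the analysis of dropout by Clara, Langer and Schmidt-Hieber [6]. Clara and Mash'al [7] extend it to general random weights. For whitened features and Bernoulli minibatches, the limit formulas in [7, 14] require a learning rate below $1$, so they do not reach the value studied here. Bounding a stationary covariance through an order-preserving operator is a known technique; see Jain et al. [10]. Paquette et al. [17] compute limiting losses for random designs with $d$ proportional to $n$.

The idea of tuning minibatch noise to imitate statistical uncertainty goes back to Ahn, Korattikara and Welling [1] and to Mandt, Hoffman and Blei [13]. For small batches, our tuning, including its factor $2$, is the least squares form of the rule in [13]. Negrea et al. [15] justify such rules as $n\to\infty$ with $d$ fixed, and Wang et al. [20] give error bounds for $d=1$. Forneron and Ng [9] use resampled Newton iterates as bootstrap draws in fixed dimension. Seo [19] proves a sharp Gaussian approximation for small learning rates, with constants depending on $d$. Wang, Ding and Huggins [21] derive a discrete-time equation for the stationary covariance, including the state-dependent noise, and use it to tune towards a given target. Their error bounds compare the algorithm with a quadratic proxy.

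The residual and pairs bootstraps fail when $d/n$ does not vanish [3, 8], and the classical theory of the wild bootstrap assumes that it vanishes [12]. Valid methods correct for leverage explicitly [4, 8, 11, 22]. Those in [4, 11] also allow unequal variances together with large leverages, which we do not.

We know of no earlier result showing that the tuned algorithm makes this correction by itself, or determining its distributional error for arbitrary designs and dimensions.

### 1.4 Notation and definitions

Vectors are bold, $\mathbf e_j$ is a coordinate vector, and $\circ$ is the entrywise product, with $\mathbf x^2=\mathbf x\circ\mathbf x$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The matrix $\operatorname{Diag}(\mathbf x)$ is diagonal with entries $\mathbf x$. For a matrix $A$, its diagonal part is $\operatorname{Diag}(A)$, and $\overline A=A-\operatorname{Diag}(A)$.

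The distance $d_W$ between two laws is the largest difference of expectations over $1$-Lipschitz functions. The distance $d_K$ is the largest difference of their distribution functions. The variable $Z$ has law $\mathcal N=N(0,1)$ and distribution function $\Phi$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

Besides basic martingale theory, we use three published facts.

**(F1) Stein's equation** [5, Lemma 2.4]. For $1$-Lipschitz $g$, there is a bounded $f$ with $f'(x)-xf(x)=g(x)-\mathbb Eg(Z)$ such that $|f'|\le1$ and $f'$ is $2$-Lipschitz.

**(F2) Berry–Esseen bounds** [5, Chapters 3 and 4]. If independent centred variables $\eta_j$ have total variance one, the law of their sum is within $C\sum_j\mathbb E|\eta_j|^3$ of $\mathcal N$ in both $d_W$ and $d_K$. For any law, $d_K(\cdot,\mathcal N)\le 2\,d_W(\cdot,\mathcal N)^{1/2}$.

**(F3) Burkholder–Rosenthal inequality** [18, Theorem 4.1]. For martingale differences $\mathbf d_a$ in a Euclidean space,
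$$\mathbb E\Big\|\sum_a\mathbf d_a\Big\|^4\le C\,\mathbb E\Big(\sum_a\mathbb E\big[\|\mathbf d_a\|^2\mid\mathcal F_{a-1}\big]\Big)^2+C\sum_a\mathbb E\|\mathbf d_a\|^4 .$$

## 2 What are the two errors?

Consider the model and the iteration of [14],
$$\mathbf Y=X\boldsymbol\beta^*+\boldsymbol\epsilon,\qquad \bar{\boldsymbol\beta}_{k+1}=\bar{\boldsymbol\beta}_k+\alpha X^\top D_{k+1}\mathbf r_k,\qquad \mathbf r_k=\mathbf Y-X\bar{\boldsymbol\beta}_k. \tag{1}$$
The $n\times d$ design $X$ and the initial value $\bar{\boldsymbol\beta}_0$ are deterministic. The matrices $D_k$ are diagonal. Their entries are Bernoulli$(p)$ with $0<p<1$, independent of each other and of $\boldsymbol\epsilon$. Put
$$\mathbb X=X^\top X,\qquad \bar{\boldsymbol\beta}=\mathbb X^{-1}X^\top\mathbf Y,\qquad H=X\mathbb X^{-1}X^\top,\qquad M=I-H .$$
The leverages are $h_i=H_{ii}$. Write $m_i=1-h_i$ and $m_*=\min_im_i$. As $H$ and $M$ are projections, $\sum_jH_{ij}^2=h_i$ and $\sum_jM_{ij}^2=m_i$.

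**Assumption 2.1.** *The design has rank $d$ and $m_*>0$. The errors are independent, with $\mathbb E\epsilon_i=0$, $\mathbb E\epsilon_i^2=1$ and $\mathbb E\epsilon_i^4\le\mu$.*

This assumption is in force unless stated otherwise. Unit variance is only a normalization, because the algorithm never uses the noise level.

Fix a contrast $\mathbf c\ne0$, and let $s^2=\mathbf c^\top\mathbb X^{-1}\mathbf c$ and $\mathbf w=X\mathbb X^{-1}\mathbf c/s$. Then $\|\mathbf w\|=1$ and $H\mathbf w=\mathbf w$. The sampling error and the minibatch error are
$$\mathbf c^\top(\bar{\boldsymbol\beta}-\boldsymbol\beta^*)=s\,\mathbf w^\top\boldsymbol\epsilon,\qquad \mathbf c^\top(\bar{\boldsymbol\beta}-\bar{\boldsymbol\beta}_k)=s\,\mathbf w^\top\mathbf r_k. \tag{2}$$
Let $Q$ be the law of $\mathbf w^\top\boldsymbol\epsilon$. We want the law of $\mathbf w^\top\mathbf r_k$ given $\mathbf Y$ to be close to $Q$ for large $k$.

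### 2.1 Degrees of freedom of a contrast

The degrees of freedom $\nu$ of Bell and McCaffrey [2] are defined by
$$\frac1\nu=\sum_{i,j}R_{ij}w_i^2w_j^2,\qquad R_{ij}=\frac{M_{ij}^2}{m_im_j}.$$
Thus $1/\nu$ is the squared Frobenius norm of $M\operatorname{Diag}(w_i^2/m_i)M$. This matrix is positive semidefinite, with trace one and rank at most $n-d$. Hence $1\le\nu\le n-d$. Moreover,
$$\sum_iw_i^4\le\frac1\nu\le\sum_i\frac{w_i^4}{m_i}. \tag{3}$$
The first inequality keeps only the diagonal terms. The second follows from
$$\sum_{i,j}M_{ij}^2a_ia_j\le\tfrac12\sum_{i,j}M_{ij}^2(a_i^2+a_j^2)=\sum_im_ia_i^2. \tag{4}$$

## 3 Analysis of the second moment

Let $A_k=\mathbb E[(\bar{\boldsymbol\beta}_k-\bar{\boldsymbol\beta})(\bar{\boldsymbol\beta}_k-\bar{\boldsymbol\beta})^\top]$. Given the data and the past, $\bar{\boldsymbol\beta}_{k+1}-\bar{\boldsymbol\beta}$ has mean $(I-\alpha p\mathbb X)(\bar{\boldsymbol\beta}_k-\bar{\boldsymbol\beta})$ and covariance $\alpha^2p(1-p)X^\top\operatorname{Diag}(\mathbf r_k\mathbf r_k^\top)X$. The two terms of $\mathbf r_k=M\boldsymbol\epsilon-X(\bar{\boldsymbol\beta}_k-\bar{\boldsymbol\beta})$ are uncorrelated, since
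$$\mathbb E[(\bar{\boldsymbol\beta}_k-\bar{\boldsymbol\beta})\boldsymbol\epsilon^\top M]=-(I-\alpha p\mathbb X)^k\mathbb X^{-1}X^\top M=0 .$$
Therefore $A_{k+1}=S(A_k)$, where $S$ is the operator of [14]:
$$S(A)=(I-\alpha p\mathbb X)A(I-\alpha p\mathbb X)+\alpha^2p(1-p)X^\top\big(\operatorname{Diag}(XAX^\top)+\operatorname{Diag}(M)\big)X .$$
Write $S_0=S(0)$ and $S_{\rm lin}(A)=S(A)-S_0$, and recall that $\operatorname{Cov}(\bar{\boldsymbol\beta})=\mathbb X^{-1}$.

**Lemma 3.1.** *For all $\alpha$ and $p$, we have $S(\mathbb X^{-1})=\mathbb X^{-1}-\alpha p(2I-\alpha\mathbb X)$.*

*Proof.* The two diagonal terms are $\operatorname{Diag}(H)$ and $\operatorname{Diag}(M)$, and their sum is $I$. Hence $S(\mathbb X^{-1})=\mathbb X^{-1}-2\alpha pI+\alpha^2p^2\mathbb X+\alpha^2p(1-p)\mathbb X$. □

**Theorem 3.2** (Second Moment: Exact Calibration). *Suppose $0<\alpha\|\mathbb X\|\le2$, and put $\kappa=\alpha\lambda_{\min}(\mathbb X)/2$. Then $A_k\to A_\infty=(\mathrm{id}-S_{\rm lin})^{-1}S_0$, and*
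$$\Big(1+\frac{1-\kappa}{\kappa(1-p)m_*}\Big)^{-1}\mathbb X^{-1}\preceq A_\infty\preceq\mathbb X^{-1}.$$
*Among all $\alpha>0$, we have $A_k\to\mathbb X^{-1}$ if and only if $\alpha\mathbb X=2I$.*

*Proof.* Put $\Delta=\alpha p(2I-\alpha\mathbb X)\succeq0$. Lemma 3.1 says that $(\mathrm{id}-S_{\rm lin})\mathbb X^{-1}=S_0+\Delta$. Since $S_0\succeq\alpha^2p(1-p)m_*\mathbb X\succ0$, it follows that $S_{\rm lin}(\mathbb X^{-1})\preceq\varrho\,\mathbb X^{-1}$ for some $\varrho<1$.

The map $S_{\rm lin}$ preserves order, and every symmetric matrix lies between two multiples of $\mathbb X^{-1}$. So $S_{\rm lin}^k\to0$ geometrically on symmetric matrices. This proves convergence and shows that $(\mathrm{id}-S_{\rm lin})^{-1}=\sum_kS_{\rm lin}^k$ preserves order. From $2I\preceq\alpha\mathbb X/\kappa$ we get
$$S_0\preceq S_0+\Delta\preceq\Big(1+\frac{1-\kappa}{\kappa(1-p)m_*}\Big)S_0 .$$
Applying $(\mathrm{id}-S_{\rm lin})^{-1}$ gives both bounds. They coincide if $\alpha\mathbb X=2I$. Conversely, any limit of $A_k$ is a fixed point of $S$, so $A_k\to\mathbb X^{-1}$ forces $\Delta=0$. □

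Whenever full-batch gradient descent is stable at the same $\alpha$, the excess covariance in [14] is thus at most the covariance of least squares, in every dimension.

Equality can be arranged for any design by running (1) on the whitened features $X\mathbb X^{-1/2}$ with $\alpha=2$. In the original coordinates, this is
$$\bar{\boldsymbol\beta}_{k+1}=\bar{\boldsymbol\beta}_k+2\,\mathbb X^{-1}X^\top D_{k+1}(\mathbf Y-X\bar{\boldsymbol\beta}_k). \tag{5}$$
The rest of the paper concerns (5).

## 4 The stationary law of the calibrated iteration

Put $\theta=1-2p$ and $\tau=1-\theta^2=4p(1-p)$. The diagonal matrix $\Sigma_t=I-2D_t$ has entries $\pm1$. Write $\Sigma_t=\theta I+\Xi_t$. The diagonal entries $\xi_{t,j}$ of $\Xi_t$ are independent and centred, with variance $\tau$ and $|\xi_{t,j}|\le2$. We will use
$$\mathbb E|\xi|^3\le2\tau,\qquad\mathbb E\xi^4\le4\tau,\qquad\tau\sum_{t\ge0}\theta^{2t}=1,\qquad\tau\sum_{t\ge0}|\theta|^t\le2 .$$

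### 4.1 Convergence of the iterates

Under (5), $\mathbf r_{k+1}=(I-2HD_{k+1})\mathbf r_k=L_{k+1}^\top\mathbf r_k$, where $L_t=M+\Sigma_tH$. Let $\Lambda_t=L_t\cdots L_1$, with $\Lambda_0=I$.

**Lemma 4.1.** *The matrices $\Lambda_t$ converge almost surely and in $L^2$ to a matrix $\Lambda$ with $\Lambda=M\Lambda$. For every unit vector $\mathbf a$,*
$$\mathbb E\|\Lambda\mathbf a-\Lambda_t\mathbf a\|^2\le2(1-\tau m_*)^t,\qquad\mathbb E\|\Lambda\mathbf a\|^2=1,\qquad\mathbb E\|\Lambda\mathbf a\|^4\le17 .$$

*Proof.* Let $\mathbf v_t=H\Lambda_t\mathbf a$ and $\mathbf z_t=M\Lambda_t\mathbf a$, so that
$$\Lambda_t\mathbf a=\mathbf z_{t-1}+\Sigma_t\mathbf v_{t-1}. \tag{6}$$
The increments $\mathbf u_t=\mathbf z_t-\mathbf z_{t-1}=M\Sigma_t\mathbf v_{t-1}=M\Xi_t\mathbf v_{t-1}$ are martingale differences. Since $\Sigma_t$ is orthogonal, every sequence of batches satisfies
$$\|\mathbf v_t\|^2+\|\mathbf u_t\|^2=\|\mathbf v_{t-1}\|^2 .$$
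The conditional mean of $\|\mathbf u_t\|^2$ is $\tau\sum_jm_jv_{t-1,j}^2\ge\tau m_*\|\mathbf v_{t-1}\|^2$. Hence $\mathbb E\|\mathbf v_t\|^2\le(1-\tau m_*)^t$, and $\|\mathbf v_t\|$ decreases to zero almost surely. It follows that $\sum_{l>t}\|\mathbf u_l\|^2=\|\mathbf v_t\|^2$.

The martingale $\mathbf z_t$ is therefore bounded in $L^2$. Its limit $\Lambda\mathbf a$ satisfies $\mathbb E\|\Lambda\mathbf a\|^2=\|\mathbf z_0\|^2+\|\mathbf v_0\|^2=1$ and $\mathbb E\|\Lambda\mathbf a-\Lambda_t\mathbf a\|^2=2\,\mathbb E\|\mathbf v_t\|^2$.

Finally, $\|\Lambda_t\mathbf a\|^2=1+2\sum_{l\le t}\mathbf z_{l-1}^\top\mathbf u_l$ is also a martingale. Since $\sum_l\|\mathbf u_l\|^2\le1$, Doob's inequality gives
$$\mathbb E\|\Lambda_t\mathbf a\|^4=1+4\,\mathbb E\sum_{l\le t}(\mathbf z_{l-1}^\top\mathbf u_l)^2\le1+4\,\mathbb E\sup_l\|\mathbf z_l\|^2\le17 .$$
Fatou's lemma completes the proof. □

Reversing the order of the batches shows that, given $\mathbf Y$, the vector $\mathbf r_k$ has the law of $\Lambda_k^\top\mathbf r_0$. Since $M\mathbf r_0=M\boldsymbol\epsilon$, the limit is
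$$\mathbf r=\Lambda^\top\mathbf r_0=\Lambda^\top\boldsymbol\epsilon$$
for every initial value. Let $T=\mathbf w^\top\mathbf r$, and let $Q_{\mathbf Y}$ be the law of $T$ given $\mathbf Y$. This is the stationary law of the standardized minibatch error in (2). By Lemma 4.1,
$$d_W\big(\operatorname{Law}(\mathbf w^\top\mathbf r_k\mid\mathbf Y),\,Q_{\mathbf Y}\big)\le\sqrt2\,(1-\tau m_*)^{k/2}\|\mathbf r_0\| .$$

We write $\Lambda^{(t)}$ for the copy of $\Lambda$ built from $D_{t+1},D_{t+2},\dots$. Thus $\Lambda=\Lambda^{(t)}\Lambda_t$ and $\Lambda^{(t-1)}=\Lambda^{(t)}L_t$. From now on, $\mathbf v_t=H\Lambda_t\mathbf w$.

### 4.2 Analysis of the squared residuals

The size of a minibatch step is determined by the squared residuals, so we need weighted sums of the $r_j^2$ to concentrate. The chain may need about $1/(\tau m_*)$ steps to forget its past, and our bounds must not grow with this time.

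The matrix $H\circ H$ has nonnegative entries and row sums $h_i<1$. We may therefore define
$$\Omega(\mathbf x)=M\operatorname{Diag}\big((I-H\circ H)^{-1}\mathbf x\big)M,\qquad\|\mathbf x\|_*^2=\sum_{i,j}R_{ij}|x_i||x_j| .$$
Note that $\|\mathbf w^2\|_*=\nu^{-1/2}$. Appendix A shows that $R\succeq0$ and that
$$\|\mathbf x\|\le\|\mathbf x\|_*,\qquad\|\Omega(\mathbf x)\|_F\le\|\mathbf x\|_*,\qquad\|\mathbf x\|_*\le2\|\Omega(\mathbf x)\|_F\ \text{ if all }x_i\ge0. \tag{7}$$

For a symmetric matrix $K$, let $K_t=\mathbb E[\Lambda_tK\Lambda_t^\top]$, $P_t=HK_tH$ and $B_t=HK_tM$. With $L=L_{t+1}$ and $\Sigma=\Sigma_{t+1}$,
$$LK_tL^\top=MK_tM+\Sigma B_t+B_t^\top\Sigma+\operatorname{Diag}(P_t)+\Sigma\overline{P_t}\Sigma. \tag{8}$$
The mean of (8) is $K_{t+1}$. Its last two terms have mean $P_t-\tau\overline{P_t}=\theta^2P_t+\tau\operatorname{Diag}(P_t)$. Taking blocks gives
$$\begin{aligned}P_{t+1}&=H(P_t-\tau\overline{P_t})H,\\ B_{t+1}&=\theta B_t-\tau H\overline{P_t}M,\\ MK_{t+1}M&=MK_tM+\tau M\operatorname{Diag}(P_t)M.\end{aligned} \tag{9}$$

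**Lemma 4.2.** *We have $\mathbb E[\Lambda\operatorname{Diag}(\mathbf x)\Lambda^\top]=\Omega(\mathbf x)$ and $\mathbb E[\Lambda\mathbf w\mathbf w^\top\Lambda^\top]=\Omega(\mathbf w^2)$. The vectors $\mathbf q_t=\mathbb E[\mathbf v_t^2]$ satisfy*
$$\mathbf q_{t+1}=(\theta^2I+\tau H\circ H)\mathbf q_t,\qquad\|\mathbf q_t\|\le\|\mathbf q_t\|_*\le2\nu^{-1/2}.$$

*Proof.* Let $\boldsymbol\pi_t$ be the diagonal of $P_t$. By (9), $\boldsymbol\pi_{t+1}=(\theta^2I+\tau H\circ H)\boldsymbol\pi_t$. Summing the geometric series gives $\tau\sum_{l\ge t}\boldsymbol\pi_l=(I-H\circ H)^{-1}\boldsymbol\pi_t$. The last line of (9) then yields
$$\mathbb E[\Lambda K\Lambda^\top]=MKM+\Omega(\boldsymbol\pi_0).$$
For $K=\operatorname{Diag}(\mathbf x)$, we have $\boldsymbol\pi_0=(H\circ H)\mathbf x$, and the right side is $\Omega(\mathbf x)$.

For $K=\mathbf w\mathbf w^\top$, we have $MKM=0$, $\boldsymbol\pi_t=\mathbf q_t$ and $\mathbf q_0=\mathbf w^2$. All $\mathbf q_l$ are nonnegative, so $0\preceq\Omega(\mathbf q_t)\preceq\Omega(\mathbf w^2)$. By (7), $\|\mathbf q_t\|_*\le2\|\Omega(\mathbf w^2)\|_F\le2\nu^{-1/2}$. □

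The next lemma is the key estimate. The variance contributed by each batch is charged to a decrease of $\|P_t\|_F^2$, so the total does not depend on how long the chain remembers.

**Lemma 4.3.** *Let $\Psi$ be a linear map from $\mathbb R^{n\times n}$ to a Euclidean space, with $\|\Psi(\mathbf a\mathbf b^\top)\|\le\|\mathbf a\|\|\mathbf b\|$ for all $\mathbf a,\mathbf b$. For every symmetric $K$,*
$$\mathbb E\big\|\Psi(\Lambda K\Lambda^\top)-\mathbb E\Psi(\Lambda K\Lambda^\top)\big\|^2\le680\,\|K\|_F^2 .$$

*Proof.* Define the backward martingale
$$N_t=\mathbb E[\Psi(\Lambda K\Lambda^\top)\mid D_{t+1},D_{t+2},\dots]=\Psi(\Lambda^{(t)}K_t\Lambda^{(t)\top}).$$
It is square integrable by Lemma 4.1, and it converges in $L^2$ to $\mathbb EN_0$ by the zero–one law. The quantity to be bounded is thus $\sum_t\mathbb E\|N_t-N_{t+1}\|^2$, where
$$N_t-N_{t+1}=\Psi\big(\Lambda^{(t+1)}(LK_tL^\top-K_{t+1})\Lambda^{(t+1)\top}\big).$$
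Let $\mathbf g_i^\top$ be row $i$ of $B_t+\theta\overline{P_t}$, and write $\xi_i=\xi_{t+1,i}$. By (8),
$$LK_tL^\top-K_{t+1}=\sum_i\xi_i(\mathbf e_i\mathbf g_i^\top+\mathbf g_i\mathbf e_i^\top)+\sum_{i<j}\xi_i\xi_j(P_t)_{ij}(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top).$$
The variables $\xi_i$ and $\xi_i\xi_j$ are orthogonal, and they are independent of $\Lambda^{(t+1)}$. Lemma 4.1 and the Cauchy–Schwarz inequality give
$$\mathbb E\|\Psi(\Lambda(\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top)\Lambda^\top)\|^2\le4\,\mathbb E\big[\|\Lambda\mathbf a\|^2\|\Lambda\mathbf b\|^2\big]\le68\|\mathbf a\|^2\|\mathbf b\|^2 .$$
Consequently,
$$\mathbb E\|N_t-N_{t+1}\|^2\le68\Big(\tau\|B_t+\theta\overline{P_t}\|_F^2+\frac{\tau^2}2\|\overline{P_t}\|_F^2\Big)\le136\,\tau\big(\|B_t\|_F^2+\|\overline{P_t}\|_F^2\big).$$

It remains to sum over $t$. The first line of (9) gives
$$\|P_{t+1}\|_F^2\le\|\operatorname{Diag}(P_t)\|_F^2+\theta^4\|\overline{P_t}\|_F^2\le\|P_t\|_F^2-\tau\|\overline{P_t}\|_F^2,$$
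so $\tau\sum_t\|\overline{P_t}\|_F^2\le\|P_0\|_F^2$. The second line of (9), the bound $\tau\le2(1-|\theta|)$ and convexity give
$$\|B_{t+1}\|_F^2\le|\theta|\,\|B_t\|_F^2+4(1-|\theta|)\|\overline{P_t}\|_F^2 .$$
Summing and multiplying by $1+|\theta|$ yields $\tau\sum_t\|B_t\|_F^2\le2\|B_0\|_F^2+4\|P_0\|_F^2$. Since $\|P_0\|_F^2+2\|B_0\|_F^2\le\|K\|_F^2$, the total is at most $136\cdot5\,\|K\|_F^2$. □

**Lemma 4.4.** *The stationary residuals satisfy $\mathbb Er_j^2=1$ and $\mathbb Er_j^4\le51\mu$. For every deterministic $\mathbf x$,*
$$\mathbb E\Big(\sum_jx_j(r_j^2-1)\Big)^2\le C\mu\|\mathbf x\|_*^2 .$$

*Proof.* We have $r_j=(\Lambda\mathbf e_j)^\top\boldsymbol\epsilon$ and $\mathbb E(\mathbf a^\top\boldsymbol\epsilon)^4\le3\mu\|\mathbf a\|^4$. The first two claims follow from Lemma 4.1.

Let $G=\Lambda\operatorname{Diag}(\mathbf x)\Lambda^\top$, so that $\sum_jx_jr_j^2=\boldsymbol\epsilon^\top G\boldsymbol\epsilon$. Given $G$, this has mean $\operatorname{Tr}G$ and variance at most $2\mu\|G\|_F^2$. Apply Lemma 4.3 to the trace, and to the identity map with the Frobenius norm. Together with Lemma 4.2, this gives
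$$\operatorname{Var}(\boldsymbol\epsilon^\top G\boldsymbol\epsilon)\le680\|\mathbf x\|^2+2\mu\big(680\|\mathbf x\|^2+\|\Omega(\mathbf x)\|_F^2\big).$$
Now use (7). □

### 4.3 Approximation of the sampling law

Since $L_t\mathbf w=\theta\mathbf w+\Xi_t\mathbf w$, we have $\Lambda^{(t-1)}\mathbf w=\theta\Lambda^{(t)}\mathbf w+\Lambda^{(t)}\Xi_t\mathbf w$. Put $\mathbf r^{(t)}=\Lambda^{(t)\top}\boldsymbol\epsilon$. Iterating gives
$$\Lambda\mathbf w=\sum_{t\ge1}\theta^{t-1}\sum_j\xi_{t,j}w_j\Lambda^{(t)}\mathbf e_j,\qquad T=\sum_{t\ge1}\theta^{t-1}\sum_j\xi_{t,j}w_jr_j^{(t)}. \tag{10}$$
The remainder $\theta^t\Lambda^{(t)}\mathbf w$ tends to zero in $L^4$. Both series therefore converge in $L^4$, the second for every fixed $\boldsymbol\epsilon$.

**Theorem 4.5** (Stationary Law: Upper Bound). *Under Assumption 2.1, for every contrast and every $p\in(0,1)$,*
$$\mathbb E\,d_W(Q_{\mathbf Y},Q)\le\frac{C\mu}{\sqrt\nu},\qquad\mathbb E\,d_K(Q_{\mathbf Y},Q)\le\frac{C\mu}{\sqrt{p(1-p)\,\nu}} .$$
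*The same bounds hold with $\mathcal N$ in place of $Q$.*

*Proof.* By (3), $\sum_j|w_j|^3\le\|\mathbf w^2\|\le\nu^{-1/2}$. So (F2) puts $Q$ within $C\mu\nu^{-1/2}$ of $\mathcal N$, and it suffices to compare $Q_{\mathbf Y}$ with $\mathcal N$.

*Step 1: Stein's method.* We integrate by parts in one sign at a time, as is standard for Rademacher functionals [16]. Let $f$ be as in (F1). For constants $a$ and $b$, Taylor's formula gives
$$\big|\mathbb E[\xi f(a+b\xi)]-\tau b\,\mathbb Ef'(a+b\xi)\big|\le b^2\,\mathbb E|\xi|^3+2\tau b^2\,\mathbb E|\xi|\le4\tau b^2. \tag{11}$$
We have $T=(\Lambda_t\mathbf w)^\top\mathbf r^{(t)}$. By (6), $T$ is therefore an affine function of $\xi_{t,j}$ with slope $v_{t-1,j}r_j^{(t)}$. Neither $\mathbf v_{t-1}$ nor $\mathbf r^{(t)}$ depends on $D_t$.

Expand the first factor of $Tf(T)$ by (10), and apply (11) to each term with all other variables held fixed. This gives
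$$\big|\mathbb E[Tf(T)-Vf'(T)\mid\mathbf Y]\big|\le4\,\mathbb E[U\mid\mathbf Y],$$
where
$$V=\tau\sum_{t\ge1}\theta^{t-1}\sum_jw_jv_{t-1,j}\big(r_j^{(t)}\big)^2,\qquad U=\tau\sum_{t\ge1}|\theta|^{t-1}\sum_j|w_j|\,v_{t-1,j}^2\big|r_j^{(t)}\big|^3 .$$
By (F1),
$$d_W(Q_{\mathbf Y},\mathcal N)\le\mathbb E\big[|V-1|\,\big|\,\mathbf Y\big]+4\,\mathbb E[U\mid\mathbf Y]. \tag{12}$$

*Step 2: the term $U$.* The vector $\mathbf v_{t-1}$ is independent of $(\mathbf r^{(t)},\mathbf Y)$, so
$$\mathbb E[U\mid\mathbf Y]=\tau\sum_{t\ge1}|\theta|^{t-1}\sum_j|w_j|\,q_{t-1,j}\,\mathbb E\big[|r_j|^3\,\big|\,\mathbf Y\big]. \tag{13}$$
By Lemma 4.2, $\sum_j|w_j|q_{t-1,j}\le2\nu^{-1/2}$. The coefficients in (13) thus sum to at most $4\nu^{-1/2}$, and Lemma 4.4 gives $\mathbb EU\le C\mu\nu^{-1/2}$.

*Step 3: the term $V$.* Since $\tau\sum_{t\ge0}\theta^{2t}=1$,
$$V-1=\tau\sum_{t\ge0}\theta^t\Big[\sum_jw_jv_{t,j}\Big(\big(r_j^{(t+1)}\big)^2-1\Big)+\big(\mathbf w^\top\mathbf v_t-\theta^t\big)\Big]. \tag{14}$$
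Apply Lemma 4.4 given $\mathbf v_t$. The first term in the bracket then has second moment at most $C\mu\,\mathbb E\|\mathbf w\circ\mathbf v_t\|_*^2$. Using $2|w_iv_iw_jv_j|\le w_i^2v_j^2+w_j^2v_i^2$, and then the Cauchy–Schwarz inequality for $R$, we obtain
$$\mathbb E\|\mathbf w\circ\mathbf v_t\|_*^2\le(\mathbf w^2)^\top R\,\mathbf q_t\le\|\mathbf w^2\|_*\|\mathbf q_t\|_*\le2/\nu .$$
For the second term, note that $\mathbf w^\top\mathbf v_t=\theta\,\mathbf w^\top\mathbf v_{t-1}+\mathbf w^\top\Xi_t\mathbf v_{t-1}$. Thus $\mathbf w^\top\mathbf v_t$ has mean $\theta^t$ and variance
$$\tau\sum_{l<t}\theta^{2(t-1-l)}(\mathbf w^2)^\top\mathbf q_l\le2/\nu. \tag{15}$$
Minkowski's inequality in (14) gives $\mathbb E(V-1)^2\le C\mu/\nu$. With (12), this proves the bound on $d_W$.

*Step 4: the Kolmogorov distance.* Write $T=\theta T'+\sum_j\xi_{1,j}a_j$, where $T'=\mathbf w^\top\mathbf r^{(1)}$ and $\mathbf a=\mathbf w\circ\mathbf r^{(1)}$. Given $\mathbf Y$ and $\mathbf r^{(1)}$, the Kolmogorov distance from the law of the sum to $N(0,\tau)$ is at most
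$$C\Big(\big|\|\mathbf a\|^2-1\big|+\tau^{-1/2}\sum_j|a_j|^3\Big).$$
This is trivial if $|\|\mathbf a\|^2-1|>1/2$. Otherwise it follows from (F2) and a comparison of two centred normal laws. By Lemma 4.4, its expectation is at most $C\mu(\tau\nu)^{-1/2}$.

Up to this error, uniformly in $u$, we may replace $\mathbb P(T\le u\mid\mathbf Y)$ by $\mathbb E[\phi_u(T')\mid\mathbf Y]$, where $\phi_u(x)=\Phi((u-\theta x)/\sqrt\tau)$. The function $\phi_u$ is $\tau^{-1/2}$-Lipschitz, and $\mathbb E\phi_u(Z)=\Phi(u)$. Since $T'$ has conditional law $Q_{\mathbf Y}$, the remaining error is at most $\tau^{-1/2}d_W(Q_{\mathbf Y},\mathcal N)$. □

### 4.4 Sharpness of the approximation

**Theorem 4.6** (Stationary Law: Lower Bound). *Suppose in addition that $\boldsymbol\epsilon\sim N(0,I)$, so that $Q=\mathcal N$. For every contrast and every $p\in(0,1)$,*
$$\mathbb E\,d_W(Q_{\mathbf Y},Q)\ge\frac{c_0}{\sqrt\nu},\qquad\mathbb E\,d_K(Q_{\mathbf Y},Q)\ge\frac{c_0}{\sqrt\nu}.$$

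*Proof.* Put $\boldsymbol\zeta=\Lambda\mathbf w$, so that $T=\boldsymbol\zeta^\top\boldsymbol\epsilon$. Let $\Omega=\Omega(\mathbf w^2)=\mathbb E[\boldsymbol\zeta\boldsymbol\zeta^\top]$ and $\omega=\|\Omega\|_F$. Then $\operatorname{Tr}\Omega=1$ and $\mathbb E[\boldsymbol\zeta^\top\Omega\boldsymbol\zeta]=\omega^2$. By (7), $\|\mathbf w^2\|\le\nu^{-1/2}\le2\omega$.

*Step 1: a fourth moment.* We claim that
$$\mathbb E(\boldsymbol\zeta^\top\Omega\boldsymbol\zeta)^2\le C\omega^4. \tag{16}$$
Multiply the first series in (10) by $\Omega^{1/2}$. Each finite partial sum, read in order of decreasing $t$, is a sum of martingale differences indexed by $(t,j)$. Their conditional second moments sum to at most
$$\tau\sum_{t\ge1}\theta^{2(t-1)}\operatorname{Tr}\big(\Omega\Lambda^{(t)}\operatorname{Diag}(\mathbf w^2)\Lambda^{(t)\top}\big).$$
Each trace has mean $\omega^2$ by Lemma 4.2. By Lemma 4.3 with $\Psi(A)=\operatorname{Tr}(\Omega A)/\omega$, its variance is at most $680\,\omega^2\|\mathbf w^2\|^2\le C\omega^4$. The displayed sum is a convex combination of these traces, so its second moment is at most $C\omega^4$.

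By Lemma 4.1, the fourth moments of the differences sum to at most $4\tau\sum_{t\ge0}\theta^{4t}\cdot17\,\omega^2\|\mathbf w^2\|^2\le C\omega^4$. Now (F3) gives (16).

*Step 2: a test function.* Let $g(x)=-e^{-x^2/2}$ and $F=\mathbb E[g(T)\mid\mathbf Y]-\mathbb Eg(Z)$. Since $g$ is $1$-Lipschitz and has total variation $2$,
$$|F|\le d_W(Q_{\mathbf Y},Q),\qquad|F|\le2\,d_K(Q_{\mathbf Y},Q).$$
Let $\chi=\boldsymbol\epsilon^\top\Omega\boldsymbol\epsilon-1$. Two Gaussian integrations by parts, and the identity $\mathbb Eg''(aZ)=(1+a^2)^{-3/2}$, give
$$\mathbb E[F\chi]=\mathbb E\big[\boldsymbol\zeta^\top\Omega\boldsymbol\zeta\;g''(\boldsymbol\zeta^\top\boldsymbol\epsilon)\big]=\mathbb E\big[\boldsymbol\zeta^\top\Omega\boldsymbol\zeta\,(1+\|\boldsymbol\zeta\|^2)^{-3/2}\big].$$
Consider the probability measure with density $\boldsymbol\zeta^\top\Omega\boldsymbol\zeta/\omega^2$. Under it, $\|\boldsymbol\zeta\|^2$ has mean at most $C$, by (16), Lemma 4.1 and the Cauchy–Schwarz inequality. Jensen's inequality under this measure gives $\mathbb E[F\chi]\ge c_0\omega^2$.

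*Step 3: the first absolute moment.* We have $\mathbb E\chi^4=12\omega^4+48\operatorname{Tr}\Omega^4\le60\omega^4$. By Minkowski's inequality, the $L^2$ norm of $\mathbb E[|r_j|^3\mid\mathbf Y]$ is at most $\sqrt{15}\,\mathbb E\|\Lambda\mathbf e_j\|^3\le C$. Hence (12), (13) and the bound on $\mathbb E(V-1)^2$ give $\mathbb EF^2\le C\omega^2$. By Hölder's inequality,
$$c_0\omega^2\le\mathbb E|F\chi|\le(\mathbb E|F|)^{1/2}(\mathbb EF^2)^{1/4}(\mathbb E\chi^4)^{1/4}\le C\omega^{3/2}(\mathbb E|F|)^{1/2}.$$
So $\mathbb E|F|$ is at least a constant multiple of $\omega\ge\nu^{-1/2}/2$. □

**Corollary 4.7.** *Take any sequence of designs, contrasts and inclusion probabilities satisfying Assumption 2.1 with $\mu$ bounded, and fix $\delta\in(0,1)$.*

1. *If $\nu\to\infty$, the interval between the $\delta/2$ and $1-\delta/2$ quantiles of the stationary law of $\mathbf c^\top\bar{\boldsymbol\beta}_k$, given $\mathbf Y$, covers $\mathbf c^\top\boldsymbol\beta^*$ with probability tending to $1-\delta$.*
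2. *For Gaussian errors, $d_K(Q_{\mathbf Y},Q)\to0$ in probability if and only if $\nu\to\infty$.*

*Proof.* Let $\nu\to\infty$. By (F2) and the Wasserstein bound of Theorem 4.5, $d_K(Q,\mathcal N)\to0$ and $d_K(Q_{\mathbf Y},\mathcal N)\to0$ in probability. The quantiles of $Q_{\mathbf Y}$ then converge in probability to normal quantiles, and (2) gives the coverage. Conversely, $d_K\le1$, so its convergence in probability implies convergence in mean. Theorem 4.6 then forces $\nu\to\infty$. □

## 5 Verification on explicit models and variants

### 5.1 The sample mean

Let $X$ be a column of $n\ge2$ ones, and let $\bar Y$ be the sample mean. A direct calculation from (5) shows that $a_k=\mathbb E[(\bar\beta_k-\bar Y)^2\mid\mathbf Y]$ satisfies
$$a_{k+1}=\Big(\theta^2+\frac\tau n\Big)a_k+\frac\tau{n^2}\sum_i(Y_i-\bar Y)^2,\qquad\text{so}\qquad a_k\to\frac{\sum_i(Y_i-\bar Y)^2}{n(n-1)} .$$
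The algorithm produces Bessel's correction for every $p$. This agrees with Lemma 4.2, which gives $\Omega(\mathbf w^2)=M/(n-1)$. Here $\nu=n-1$.

### 5.2 Gaussian designs

**Corollary 5.1.** *Let $X$ have independent $N(0,\Gamma)$ rows with $\Gamma\succ0$, and let $\boldsymbol\epsilon\sim N(0,I)$ be independent of $X$. For all $1\le d<n$, all $p\in(0,1)$ and every fixed contrast,*
$$\frac{c_0}{\sqrt{n-d}}\le\mathbb E\,d_W(Q_{\mathbf Y},Q)\le\frac C{\sqrt{n-d}},$$
*where both laws are conditional on $X$.*

*Proof.* For orthogonal $O$, the design $OX$ has the same law as $X$, and it replaces $(\mathbf w,H)$ by $(O\mathbf w,OHO^\top)$. Hence $(w_i^2,\,h_i-w_i^2,\,m_i)$ has the Dirichlet law with parameters $(\frac12,\frac{d-1}2,\frac{n-d}2)$, the middle entry being zero if $d=1$. In particular, Assumption 2.1 holds almost surely.

The lower bound follows from Theorem 4.6 and $\nu\le n-d$. For $n-d\ge3$, the Dirichlet moment formula and (3) give
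$$\mathbb E[1/\nu]\le n\,\mathbb E[w_1^4/m_1]=\frac3{n-d-2}.$$
For $n-d\le2$, use $\nu\ge1$. Theorem 4.5 gives the upper bound. □

This is also the order of the error of the textbook approximation $N(0,\hat\sigma^2)$, where $\hat\sigma^2=\|M\mathbf Y\|^2/(n-d)$.

The feedback from the iterate is essential. With $p=1/2$, a single step of (5) from $\bar{\boldsymbol\beta}$ is exactly the uncorrected Rademacher wild bootstrap. Its standardized variance is $\sum_iw_i^2(M\boldsymbol\epsilon)_i^2$. Freezing the gradient noise at $\bar{\boldsymbol\beta}$, as the Ornstein–Uhlenbeck approximation does, gives the same value for the stationary variance. For Gaussian designs its expectation is $(n-d)/(n+2)$, whereas the true stationary variance has expectation $1$.

### 5.3 One observation per step

**Corollary 5.2.** *The Wasserstein bounds of Theorems 4.5 and 4.6 also hold when each batch in (5) consists of one uniformly chosen observation.*

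*Proof.* An empty batch has $L_t=I$. Conditioning every Bernoulli batch to be nonempty therefore leaves the law of $\Lambda$ unchanged. As $p\to0$, such a batch converges in total variation to a uniform singleton.

The proof of Lemma 4.1 applies to any independent, identically distributed batches for which $\mathbb E\Sigma$ is a multiple of $I$ and $\mathbb E\|M\Sigma\mathbf v\|^2\ge\eta\|\mathbf v\|^2$ on the range of $H$. The constant $\eta>0$ replaces $\tau m_*$. We may take $\eta=2m_*/n$, both for singletons and for nonempty Bernoulli batches with $p\le1/2$. Thus $\Lambda_t\mathbf w\to\Lambda\mathbf w$ in $L^2$ uniformly over these schemes.

Couple the first $t$ batches, let $p\to0$, and then let $t\to\infty$. This shows that the law of $\Lambda\mathbf w$ converges in $d_W$ to its law under singleton batches. The distance between the corresponding laws $Q_{\mathbf Y}$ is at most $\|\boldsymbol\epsilon\|$ times as large. The bounds do not depend on $p$, so they pass to the limit. □

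### 5.4 Unequal variances

With unequal variances, the iteration remains valid when the weighted leverage $\bar h=\sum_iw_i^2h_i$ is small.

**Proposition 5.3.** *In Assumption 2.1, allow arbitrary variances $\sigma_i^2$, normalized by $\sum_iw_i^2\sigma_i^2=1$. Then $\mathbb E\,d_W(Q_{\mathbf Y},Q)\le C\mu\sqrt{\bar h}$.*

*Proof.* Split $\mathbf w^2=\mathbf x+\mathbf x'$, where $\mathbf x$ keeps the indices with $h_i\le1/2$. Since $w_i^2\le h_i$, inequality (4) gives $\|\mathbf x\|_*^2\le2\bar h$. Since $R_{ij}\le1$, we have $\|\mathbf x'\|_*\le\sum_ix_i'\le2\bar h$. Hence $\nu^{-1/2}\le4\sqrt{\bar h}$.

Let $\gamma_j=\mathbb Er_j^2=\sum_i\sigma_i^2\,\Omega(\mathbf e_j)_{ii}$. These weights are nonnegative and sum to one. The Neumann series of $(I-H\circ H)^{-1}$ gives $\Omega(\mathbf e_j)_{jj}\ge m_j^2\ge1-2h_j$. As $\sigma_i^2\le\sqrt\mu$, it follows that $\gamma_j\le\sqrt\mu$ and $|\gamma_j-\sigma_j^2|\le2\sqrt\mu\,h_j$. Lemma 4.4 holds with $\gamma_j$ in place of $1$, by using $\Psi(A)=\operatorname{Tr}(\operatorname{Cov}(\boldsymbol\epsilon)A)/\sqrt\mu$ in place of the trace.

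In the proof of the Wasserstein bound, only (14) changes. We centre at $\gamma_j$, and $\mathbf w^\top\mathbf v_t$ becomes $\mathbf y^\top\mathbf v_t$ with $\mathbf y=H(\mathbf w\circ\boldsymbol\gamma)$. Its mean $\theta^t\sum_jw_j^2\gamma_j$ is within $2\sqrt\mu\,\bar h$ of $\theta^t$.

Since $y_j^2\le\mu h_j$, the calculation in (15) bounds its variance by $\mu\sup_l\sum_jh_jq_{l,j}$. This sum is nonincreasing in $l$, by Lemma 4.2 and $\sum_ih_iH_{ij}^2\le h_j$. The variance is therefore at most $\mu\bar h$, and (12) gives the result. □

## 6 Conclusion and Future Work

On whitened features with learning rate $2$, the excess covariance found in [14] equals the sampling covariance of least squares. The equality extends to an approximation of the law of each contrast, given the data. For Gaussian errors, the Wasserstein error has exact order $\nu^{-1/2}$, uniformly in the design and the inclusion probability. The batches may be much smaller than $d$, and no leverage is ever computed.

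These results describe what the algorithm does. They do not give a faster way to compute a confidence interval, since exact whitening costs as much as solving the least squares problem.

### 6.1 Future Work

- **Kolmogorov distance.** Our upper and lower bounds match when $p$ stays away from $0$ and $1$. We have not determined whether the factor $(p(1-p))^{-1/2}$ can be removed.
- **Many contrasts.** Theorems 4.5 and 4.6 concern one contrast at a time. We make no claim about confidence ellipsoids or simultaneous bands.
- **Unequal variances with large leverages.** Proposition 5.3 requires $\bar h\to0$. It remains open whether another batch scheme makes the correction of [4] by itself.

## 7 Appendices

### A Proof of the inequalities (7)

**Lemma A.1.** *The matrix $R$ is positive semidefinite, and for every $\mathbf x$,*
$$\tfrac14\,\mathbf x^\top R\,\mathbf x\le\|\Omega(\mathbf x)\|_F^2\le\mathbf x^\top R\,\mathbf x .$$
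*Consequently, (7) holds.*

*Proof.* For every $\mathbf b$, we have $\mathbf b^\top(M\circ M)\mathbf b=\|M\operatorname{Diag}(\mathbf b)M\|_F^2\ge0$. Let $W=\operatorname{Diag}(M)^{1/2}$ and $J=W^{-1}(M\circ M)W^{-1}$. Then $0\preceq J\preceq I$ by (4), and $R=W^{-1}JW^{-1}\succeq0$. From $H=I-M$,
$$I-H\circ H=2W^2-M\circ M=W(2I-J)W .$$
With $\mathbf y=W^{-1}\mathbf x$, it follows that
$$\|\Omega(\mathbf x)\|_F^2=\mathbf y^\top J(2I-J)^{-2}\mathbf y,\qquad\mathbf x^\top R\,\mathbf x=\mathbf y^\top J\mathbf y .$$
The eigenvalues of $2I-J$ lie in $[1,2]$, which proves both bounds.

Finally, $R$ has nonnegative entries and unit diagonal. Hence $\|\mathbf x\|^2\le\|\mathbf x\|_*^2$ and $\mathbf x^\top R\,\mathbf x\le\|\mathbf x\|_*^2$, with equality in the latter for nonnegative $\mathbf x$. □
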